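# Recognizing Box-Totally Dual Integral Cones Is co-NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo proved that recognizing box-totally dual integral (box-TDI) polyhedra is co-NP-complete. We show that the problem is already co-NP-complete for cones, which answers a question of Chervet, Grappe, and Robert. It remains so when the input is a given unimodular image of a cone that depends only on the dimension, so that its facets, its extreme rays, and a TDI description are all known. The same hardness holds for integer polytopes given by both their vertices and their facets, and for integer combinatorial cubes. We also prove that deciding whether a box-TDI polytope contains an integer point is NP-complete for polytopes given by both descriptions, and for combinatorial cubes.

On the positive side, recognition takes polynomial time when the number of inequalities exceeds their rank by at most a constant. It also takes polynomial time when every inequality has at most two variables, whereas one inequality with three variables makes it co-NP-complete.

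**Keywords:** Box-TDI polyhedron · Box-integer cone · Equimodular matrix · Computational complexity

## 1 Introduction

Many min-max theorems of combinatorial optimization state that a linear system is totally dual integral [8, 15]. A rational system $Ax\le b$ is *totally dual integral (TDI)* when the dual program
$$\min\{b^\top y : A^\top y=c,\ y\ge \mathbf 0\}$$
has an integer optimal solution for every integer vector $c$ for which it has an optimal solution. The system is *box-TDI* when it stays TDI after adding any rational bounds $\ell\le x\le u$, some of which may be omitted. A polyhedron is *box-TDI* when some box-TDI system describes it. Systems with a totally unimodular (TU) matrix are the basic examples, and the survey [13] presents many others.

Ding, Feng, and Zang [6] proved that recognizing TDI systems and recognizing box-TDI systems are co-NP-complete. Pap [14] extended the first result to conic systems. Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo [2] then obtained two hardness results on polyhedra: recognizing box-TDI polyhedra is co-NP-complete, and integer programming over them is NP-hard. Their instances are the edge relaxations of the edge cover and stable set problems. These are not cones, and they are given by inequalities only.

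Cones have a special place in this theory. A polyhedron is box-TDI exactly when its tangent cones are. Moreover, a cone is box-TDI exactly when it is *box-integer*, that is, when its intersection with every integer box is an integer polyhedron [3]. Chervet, Grappe, and Robert [3, Open Problem 2] asked for the complexity of recognizing such cones. Using the decomposition theorem of [4], Grappe and Vallée [11] recently gave a polynomial algorithm for simplicial cones and their polars. To our knowledge, the general question has remained open.

**Contributions.** We prove that recognizing box-TDI cones is co-NP-complete, even when the shape of the input is known in advance. We exhibit a cone $C_k$, an integer polytope $P_k$, and an integer combinatorial cube $Q_k$ in $\mathbb R^{6k}$, all depending only on $k$. The cone has $7k$ facets and $9k$ extreme rays, and $P_k$ has $7k+1$ facets and $9k+1$ vertices. Our main result, Theorem 9, is the following.

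> Given a $0,1$ matrix $U$ of order $6k$ and determinant $\pm1$, deciding whether $UC_k$ is box-TDI is co-NP-complete. The same holds for $UP_k$ and for $UQ_k$. Under the Exponential Time Hypothesis, none of these problems can be solved in time $2^{o(k)}$.

Thus the problem stays hard when the face lattice and a TDI description are known. For $UC_k$ and $UP_k$, the extreme rays or the vertices are known as well.

We strengthen the second result of [2] in a similar way. Integer feasibility is NP-complete for box-TDI polytopes given by their vertices and facets, and for box-TDI combinatorial cubes (Theorem 11).

Finally, we show where the hardness of recognition begins. The problem is polynomial with at most two variables per inequality, and one inequality with three variables makes it co-NP-complete, even for cones with a $0,1$ matrix (Theorem 12). For fixed $d$, it is polynomial for systems $Ax\le b$ with at most $\operatorname{rank}(A)+d$ inequalities (Theorem 14). This extends the algorithm of [11], which we use as a subroutine. For every $\varepsilon>0$, the problem is co-NP-complete for cones of $\mathbb R^n$ with at most $n+n^\varepsilon$ facets.

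**Outline.** Section 2 collects the tools and introduces switched graphs. Section 3 associates three polyhedra with a switched graph and determines when they are box-TDI. Section 4 derives the hardness results. Section 5 treats systems with sparse or few inequalities.

## 2 Preliminaries

### 2.1 Matrices and polyhedra

All data are rational. We write $\chi^j$ for a unit vector, and $x(S)=\sum_{j\in S}x_j$. A matrix of full row rank is *equimodular* if its nonzero maximal minors agree in absolute value. This can be tested in polynomial time [3]. A linear subspace is *regular* if it is the row space of a TU matrix. In particular, a regular subspace is spanned by $0,\pm1$ vectors.

Let $P=\{x: Ax\le b\}$. Faces are nonempty, and $\operatorname{lin}(F)$ is the linear space parallel to a face $F$. A matrix of full row rank with kernel $\operatorname{lin}(F)$ is *face-defining*. The *tight set* of a point of $P$ is the set $T$ of all inequalities that it satisfies with equality. If the point lies in the relative interior of $F$, then $\operatorname{lin}(F)$ is the kernel of the row submatrix $A_T$.

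**Theorem 1 (Chervet et al. [3]).** *For a polyhedron $P=\{x:Ax\le b\}$, the following are equivalent.*

1. *$P$ is box-TDI.*
2. *Every face-defining matrix of $P$ is equimodular.*
3. *The row space of $A_T$ is regular for every tight set $T$.*
4. *The space $\operatorname{lin}(F)$ is regular for every face $F$.*

In particular, box-TDIness is invariant under translation. Also, a tight set together with two maximal minors of a face-defining matrix certifies that $P$ is not box-TDI. Hence recognition belongs to co-NP, as first shown by Cook [5].

**Theorem 2 (Chervet et al. [3]).** *A cone is box-TDI if and only if it is box-integer, and if and only if its polar is box-TDI.*

**Theorem 3 (Cook [5]).** *Every TDI system describing a box-TDI polyhedron is box-TDI.*

**Theorem 4 (Grappe and Vallée [11, Corollary 4.1]).** *Given linearly independent vectors, one can decide in polynomial time whether the cone they generate is box-TDI.*

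We establish total unimodularity through two classical facts.

**Observation 5 (see [15, Chapter 19]).** *A $0,\pm1$ matrix with at most one $1$ and at most one $-1$ in each column is TU. A $0,\pm1$ matrix is TU if deleting a row or column with at most one nonzero entry leaves a TU matrix.*

### 2.2 Graphs and switches

A *switched graph* is a simple graph $G=(V,E)$ together with a family of *switches* $(S_i^+,S_i^-)$, $i\in I$. Each $S_i^\pm$ is a pair of nonadjacent vertices, and these $2|I|$ pairs are disjoint. A *selection* is a vector $\sigma\in\{+,-\}^I$. The graph $G/\sigma$ arises from $G$ by identifying the two vertices of each selected pair $S_i^{\sigma_i}$. It has no loops, and we keep its parallel edges. We write $\delta(v)$ for the set of edges of $G$ incident with $v$.

Call a formula in conjunctive normal form *sparse* if each clause has at most three literals and each variable occurs at most three times. Tovey [16] reduces 3-SAT to the satisfiability of sparse formulas, with a linear increase in size. The next lemma adapts the reduction of Gabow, Maheshwari, and Osterweil [9] for paths avoiding forbidden pairs.

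**Lemma 6.** *From a sparse formula $\varphi$ with $q\ge1$ clauses, one can build in polynomial time a switched graph $G$ of size $O(q)$, with an edge $st$ whose ends lie in no pair, such that the following are equivalent.*

1. *$\varphi$ is satisfiable.*
2. *For some selection $\sigma$, there is a path from $s$ to $t$ in $(G-st)/\sigma$.*
3. *For some selection $\sigma$, the graph $G/\sigma$ is not bipartite.*

*Proof.* Take vertices $s=p_0,p_1,\dots,p_q=t$ and the edge $st$. For each occurrence $o$ of a literal in the $j$th clause, add a path $R_o$ of length four from $p_{j-1}$ to $p_j$, with new inner vertices.

Two occurrences *conflict* if their literals are complementary. Each occurrence conflicts with at most two others. For each conflict $i=\{o,o'\}$, take an inner vertex of $R_o$ and one of $R_{o'}$ that have not been used yet, and split each of them into two vertices of degree one. The two resulting pairs form the switch $i$.

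Say that $\sigma$ *restores* $o$ if it selects all the pairs lying on $R_o$. Then $s$ and $t$ are connected in $(G-st)/\sigma$ exactly when every clause has a restored occurrence. Restored occurrences never conflict, so in this case $\varphi$ is satisfiable. Conversely, given a satisfying assignment, select in each switch the pair lying on the true occurrence. This restores all true occurrences. Hence 1 and 2 are equivalent.

The paths $R_o$ have even length, so $(G-st)/\sigma$ has a bipartition with all the $p_j$ on one side. Therefore $G/\sigma$ has an odd circuit exactly when $st$ lies on a circuit. Hence 2 and 3 are equivalent. □

## 3 Switched graphs and box-TDIness

### 3.1 Three polyhedra of a switched graph

Let $G$ be a switched graph. We work in the space with coordinates $w\in\mathbb R^V$, $x\in\mathbb R^E$, and $z\in\mathbb R^I$, and use the linear forms
$$y_v=w_v-x(\delta(v)),\qquad f_i^+=y(S_i^+)-z_i,\qquad f_i^-=y(S_i^-)+z_i,$$
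$$h=y(V)+x(E)=w(V)-x(E).$$
All their coefficients are $0,\pm1$. Define
$$\begin{aligned}
C(G)&=\{(w,x,z): x\ge\mathbf 0,\ y\ge\mathbf 0,\ f^+\ge\mathbf 0,\ f^-\ge \mathbf 0\},\\
P(G)&=\{(w,x,z)\in C(G): h\le 1\},\\
Q(G)&=\{(w,x,z): \mathbf 0\le x\le\mathbf 1,\ \mathbf 0\le y\le\mathbf 1,\ f^+\ge-\mathbf 1,\ f^-\ge-\mathbf 1\}.
\end{aligned}$$

The two inequalities of a switch bound $z_i$ from opposite sides, so a face has to choose between them, except in a degenerate case. This is how faces encode selections.

**Theorem 7.** *Each of $C(G)$, $P(G)$, and $Q(G)$ is box-TDI if and only if $G/\sigma$ is bipartite for every selection $\sigma$.*

*Proof.* We identify an inequality with its linear form.

($\Rightarrow$) Suppose that $G/\sigma$ is not bipartite, and let $W$ be the union of the selected pairs. For a small $\varepsilon>0$, consider the point defined by

- $x_e=\varepsilon$ for all $e\in E$;
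- $y_v=\varepsilon$ for $v\in W$, and $y_v=0$ for $v\notin W$;
- $z_i$ such that the inequality of $f_i^{\sigma_i}$ is tight, for all $i\in I$.

Since $f_i^++f_i^-=2\varepsilon$, the other inequality of each switch is strict. So the point belongs to the polyhedron, and its tight forms are exactly $y_v$ for $v\notin W$ and $f_i^{\sigma_i}$ for $i\in I$.

Let $M$ be the matrix of these forms. Its rows correspond to the vertices of $G/\sigma$. The columns $w_v$ for $v\notin W$ and $z_i$ for $i\in I$ form a diagonal matrix with diagonal entries $\pm1$. Hence $M$ is face-defining and has a maximal minor $\pm1$.

The columns $x_e$ form the negative of the vertex-edge incidence matrix of $G/\sigma$. Take the columns of the edges of an odd circuit, together with the diagonal columns of the vertices outside this circuit. As in [2, Lemma 7], the odd circuit contributes a factor $2$, and we obtain a maximal minor $\pm2$. By Theorem 1, the polyhedron is not box-TDI.

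($\Leftarrow$) Let $T$ be a tight set, and let $Z$ be the set of vertices $v$ for which $T$ contains a bound on $y_v$. We have
$$f_i^++f_i^-=y(S_i^+\cup S_i^-).$$
Therefore the two inequalities of a switch are never both tight in $Q(G)$. If both are tight in $C(G)$ or $P(G)$, then $S_i^+\cup S_i^-\subseteq Z$. In that case $f_i^-$ is a linear combination of other tight forms, and we discard it.

Thus, for some $J\subseteq I$ and some selection $\sigma$, the row space of $T$ is spanned by some of the forms $x_e$, the forms $y_v$ for $v\in Z$, the forms $f_i^{\sigma_i}$ for $i\in J$, and possibly $h$.

For $v\in Z$, put $X_v=\{v\}$ and $r_v=y_v$. For $i\in J$, put
$$X_i=S_i^{\sigma_i}\setminus Z,\qquad r_i=f_i^{\sigma_i}-y(S_i^{\sigma_i}\cap Z)=y(X_i)\mp z_i .$$
Replacing $f_i^{\sigma_i}$ by $r_i$ does not change the span. The sets $X_j$, for $j\in Z\cup J$, are pairwise disjoint.

Since $G/\sigma$ is bipartite, $G$ has a bipartition $(V_1,V_2)$ in which each selected pair lies on one side. Let $N_1$ be the set of $j\in Z\cup J$ with $X_j\subseteq V_1$, and let $N_2$ be the set of the remaining indices. Then $X_j\subseteq V_2$ for $j\in N_2$. Consider the matrix with rows
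$$r_j\quad(j\in N_1),\qquad g=h-\sum_{j\in N_1}r_j,\qquad -r_j\quad(j\in N_2).$$
Call the rows of the first two kinds *upper* and the others *lower*. There are three types of columns.

- Column $w_v$ has exactly one nonzero upper entry, equal to $1$. It lies in $r_j$ if $v\in X_j$ for some $j\in N_1$, and in $g$ otherwise. The column has at most one nonzero lower entry, equal to $-1$.
- Column $x_{uv}$, with $u\in V_1$ and $v\in V_2$, has exactly one nonzero upper entry, equal to $-1$. It lies in $r_j$ if $u\in X_j$ for some $j\in N_1$, and in $g$ otherwise. The column has at most one nonzero lower entry, equal to $1$.
- Column $z_i$ has two opposite entries $\pm1$, in $r_i$ and $g$, if $i\in N_1$. Otherwise it has at most one nonzero entry, equal to $\pm1$.

By Observation 5, this matrix is TU. Delete the row $g$ if $h$ is not in $T$, and add the unit rows $x_e$ of $T$. The result is a TU matrix with the same row space as $T$. Theorem 1 concludes the proof. □

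### 3.2 The shape of the three polyhedra

Up to a unimodular transformation, these polyhedra do not depend on the structure of $G$. Give $\mathbb R^{6k}$ the coordinates $(x_i,y_{i1},\dots,y_{i4},z_i)$, for $i=1,\dots,k$, and define
$$\begin{aligned}
C_k&=\{x\ge\mathbf 0,\ y\ge\mathbf 0,\ -y_{i3}-y_{i4}\le z_i\le y_{i1}+y_{i2}\ \text{ for all } i\},\\
P_k&=C_k\cap\Big\{\textstyle\sum_i x_i+\sum_{i,j}y_{ij}\le1\Big\},\\
Q_k&=\{\mathbf 0\le x\le\mathbf 1,\ \mathbf 0\le y\le\mathbf 1,\ -1-y_{i3}-y_{i4}\le z_i\le 1+y_{i1}+y_{i2}\ \text{ for all } i\}.
\end{aligned}$$

The cone $C_k$ is pointed and full-dimensional, and it has $7k$ facets. It is the product of $k$ copies of $C_1$. The extreme rays of the $i$th copy are spanned by the nine vectors
$$\chi^{x_i},\qquad \chi^{y_{ij}}\ \ (1\le j\le4),\qquad \chi^{y_{ij}}+\chi^{z_i}\ \ (j=1,2),\qquad \chi^{y_{ij}}-\chi^{z_i}\ \ (j=3,4).$$
The polytope $P_k$ has $7k+1$ facets, and its vertices are $\mathbf 0$ and these $9k$ vectors.

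The $12k$ inequalities of $Q_k$ come in $6k$ pairs, one for each variable. For every $(x,y)$ in the unit cube, each $z_i$ ranges over an interval of positive length. So the tight sets are exactly the sets containing at most one inequality of each pair. Hence $Q_k$ is a *combinatorial cube*, that is, it has the face lattice of a cube. This is the usual construction of deformed products [1].

The three systems have TU matrices. Indeed, write the inequalities with several variables using the forms $y_{i1}+y_{i2}-z_i$, $y_{i3}+y_{i4}+z_i$, and $-\sum_i x_i-\sum_{i,j} y_{ij}$, and apply Observation 5. So the three systems are TDI and define integer polyhedra.

**Lemma 8.** *Let $G$ be a switched graph with $k=|I|\ge1$ switches and $|V|+|E|=5k$. One can compute in polynomial time a $0,1$ matrix $U$ of determinant $\pm1$ such that*
$$C(G)=UC_k,\qquad P(G)=UP_k,\qquad Q(G)=UQ_k .$$
*The images under $U$ of the $9k$ vectors above are $0,\pm1$ vectors, and the systems of Section 3.1 are TDI.*

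*Proof.* The map $(y,x,z)\mapsto(w,x,z)$ given by $w_v=y_v+x(\delta(v))$ has a triangular $0,1$ matrix with unit diagonal. Rename the coordinates $y_v$ of $S_i^+$ as $y_{i1},y_{i2}$, and those of $S_i^-$ as $y_{i3},y_{i4}$. There remain $|V|+|E|-4k=k$ coordinates among the $x_e$ and the $y_v$, and we rename them $x_1,\dots,x_k$. The systems of Section 3.1 become those of $C_k$, $P_k$, and $Q_k$. Let $U$ be the matrix of the map after this renaming.

The map sends the unit vector of an edge $e=uv$ to $\chi^{x_e}+\chi^{w_u}+\chi^{w_v}$. It sends the unit vector of $y_v$ to that of $w_v$, and it fixes that of $z_i$. This gives the claim on the $9k$ vectors. Finally, a unimodular change of variables permutes the integer objective vectors and preserves the corresponding dual programs. Hence it preserves TDIness. □

## 4 Complexity consequences

### 4.1 Recognition

**Theorem 9.** *Let $(R_k)$ be any one of the sequences $(C_k)$, $(P_k)$, and $(Q_k)$. Given a $0,1$ matrix $U$ of order $6k$ and determinant $\pm1$, deciding whether $UR_k$ is box-TDI is co-NP-complete. Under the Exponential Time Hypothesis, this problem cannot be solved in time $2^{o(k)}$.*

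*Proof.* A system describing $UR_k$ is computed from $U^{-1}$, so the problem belongs to co-NP.

Let $\varphi$ be a sparse formula with $q$ clauses, and let $G$ be given by Lemma 6. Adding an isolated vertex increases $|V|+|E|-5|I|$ by one. Adding a switch on four new isolated vertices decreases it by one. Neither operation affects whether all the graphs $G/\sigma$ are bipartite. So we may assume that $|V|+|E|=5k$, where $k=|I|=O(q)$. Let $U$ be given by Lemma 8. By Lemma 6 and Theorem 7, $UR_k$ is box-TDI if and only if $\varphi$ is unsatisfiable.

Under the Exponential Time Hypothesis, 3-SAT has no algorithm that is subexponential in the number of clauses [12]. All our reductions are linear in this number, which proves the last statement. □

The lower bound is tight up to the constant in the exponent. There are at most $12k$ inequalities, so all tight sets can be enumerated and tested in time $2^{O(k)}$.

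The instances in the proof are the polyhedra of Section 3.1. Together with Lemma 8 and Theorems 2 and 3, this gives the following. Its first item answers Open Problem 2 of [3].

**Corollary 10.** *Recognizing box-TDI polyhedra is co-NP-complete for each of the following classes of inputs.*

1. *Pointed full-dimensional cones given by both their facets and their extreme rays, all of them $0,\pm1$ vectors. Equivalently, recognizing the box-integer cones among them is co-NP-complete.*
2. *Full-dimensional polytopes with $0,\pm1$ vertices, given by both their vertices and their facets.*
3. *Integer combinatorial cubes given by their facets.*

*In each case, one may assume that the facet inequalities form a TDI system with a $0,\pm1$ matrix. Deciding whether such a system is box-TDI is also co-NP-complete.*

Items 2 and 3 cannot be combined unless P = NP. Indeed, the tangent cones at the vertices of a simple polytope are simplicial, so Theorem 4 applies to each listed vertex. For the same reason, item 3 does not extend to parallelepipeds, for which one tangent cone determines the answer.

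### 4.2 Integer points

A variable bounded between two affine forms also makes integer programming hard on these kinds of polytopes.

**Theorem 11.** *Deciding whether a box-TDI polytope contains an integer point is NP-complete in each of the following cases.*

1. *The polytope is given by its vertices and facets, whose numbers are linear in the dimension. It is moreover the translate of an integer box-TDI polytope by a $0,\frac12$ vector.*
2. *The polytope is a combinatorial cube given by its facets.*

*Proof.* Membership in NP is standard [15].

*Case 1.* Deciding whether a graph $(V,E)$ of maximum degree three has a vertex cover of size at most $K\ge1$ is NP-complete [10]. Orient the edges arbitrarily, and let
$$R=\{(x,z)\in\mathbb R^V\times\mathbb R^E:\ x\ge\mathbf 0,\ x(V)\le K,\ -x_u\le z_e\le x_v\ \text{ for each } e=(u,v)\}.$$

For a point of $R$, write $z_e=\lambda_ex_v-(1-\lambda_e)x_u$ with $0\le\lambda_e\le1$. For fixed $\lambda$, this expression is linear in $x$. So the point is a convex combination of $\mathbf 0$ and of points in the faces $R\cap\{x=K\chi^v\}$. Each of these faces is an integer box of dimension at most three. Hence $R$ is an integer polytope with at most $8|V|+1$ vertices, and they can be listed in polynomial time.

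Consider a tight set of $R$. If it contains both inequalities of $e=(u,v)$, then it contains $x_u\ge0$ and $x_v\ge0$, and one of the two inequalities of $e$ can be discarded without changing the row space. Afterwards, each column $z_e$ has at most one nonzero entry. Once these columns are deleted, every row other than $x(V)$ has at most one nonzero entry. By Observation 5 and Theorem 1, $R$ is box-TDI, and so is $R'=R+(\mathbf 0,\frac12\mathbf 1)$.

For an integer vector $x\ge\mathbf 0$, the interval $[\frac12-x_u,\frac12+x_v]$ contains an integer exactly when $x_u+x_v\ge1$. Thus $R'$ contains an integer point if and only if there is a vertex cover of size at most $K$.

*Case 2.* Start from an instance of 3-SAT. Replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the three clauses
$$p\vee p'\vee\lambda_3,\qquad \neg p\vee\lambda_1,\qquad \neg p'\vee\lambda_2,$$
where $p$ and $p'$ are new variables. This preserves satisfiability. View each literal as an affine form $x_j$ or $1-x_j$. For each new clause $c$, let $\ell_c$ be its last literal and $u_c$ the sum of its other literals. Let
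$$R=\{(x,z):\ \mathbf 0\le x\le\mathbf 1,\ \tfrac13-\ell_c(x)\le z_c\le\tfrac23+u_c(x)\ \text{ for all } c\}.$$

Each $z_c$ ranges over an interval of length at least $\frac13$. So, as for $Q_k$, the polytope $R$ is a combinatorial cube. For binary $x$, this interval contains an integer exactly when $x$ satisfies $c$. Hence $R$ contains an integer point if and only if the formula is satisfiable.

In a tight set, each column $z_c$ has at most one nonzero entry. Delete these columns, and then the rows with at most one nonzero entry. The remaining rows are, up to sign, of the form $x_p+x_{p'}$, and their supports are disjoint. By Observation 5 and Theorem 1, $R$ is box-TDI. □

## 5 Systems with sparse or few inequalities

### 5.1 Two or three variables per inequality

By [2, Theorem 9], a polyhedron is box-TDI whenever its constraint matrix is the edge-vertex incidence matrix of a graph. The first part of the next theorem is a simple extension of that result. The second part shows that one additional nonzero entry is enough for hardness.

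**Theorem 12.** *Deciding whether $\{x:Ax\ge b\}$ is box-TDI is*

1. *polynomial if every row of $A$ has at most two nonzero entries;*
2. *co-NP-complete if $b=\mathbf 0$ and $A$ is a $0,1$ matrix in which one row has three ones and every other row has at most two.*

*Proof.* *Part 1.* Call an inequality *skew* if it has two nonzero coefficients of different absolute values. Let $x_u$ and $x_v$ be its variables. By linear programming, test whether some skew inequality defines a face $F$ on which $x_u$ is not constant.

Suppose that this happens. A $0,\pm1$ vector orthogonal to that row vanishes at $u$. So $\operatorname{lin}(F)$ is not spanned by $0,\pm1$ vectors, and the polyhedron is not box-TDI.

Otherwise, both variables of a skew inequality are constant on every face where it is tight. Then each space $\operatorname{lin}(F)$ is defined by equations of the forms $x_u=0$ and $x_u=\pm x_v$. It has a basis of $0,\pm1$ vectors with disjoint supports, so it is regular. By Theorem 1, the polyhedron is box-TDI.

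*Part 2.* Let $\varphi$, $G$, $s$, and $t$ be as in Lemma 6. Let $\mathcal X$ consist of the edges of $G-st$ and of all the pairs $S_i^\pm$, each viewed as a subset of $V$. Let $H$ be the graph on $V\cup\mathcal X$ in which each $X\in\mathcal X$ is adjacent to its two elements, and each $S_i^+$ is adjacent to $S_i^-$. Consider the cone $D$ in the variables $x\in\mathbb R^{V\cup\mathcal X}$ and $\tau\in\mathbb R$ defined by
$$x_a+x_{a'}\ge0\quad(aa'\in E(H)),\qquad x_v\ge0\quad(v\in V),\qquad x_s+x_t+\tau\ge0 .$$

Let $(\bar x,\bar\tau)$ lie in the relative interior of a face $F$. Let $\Gamma$ be the spanning subgraph of $H$ formed by the tight edges. On each component of $\Gamma$, the value $|\bar x_a|$ is constant. The tight equations supported on a component have a solution space that is zero or is spanned by one $\pm1$ vector. If the component meets $V$, there are two cases.

- If $\bar x$ vanishes on the component, this space is zero, because some inequality $x_v\ge0$ is tight.
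- Otherwise, this space is spanned by the sign vector of $\bar x$, which equals $1$ at the vertices of $V$.

The projection of $\operatorname{lin}(F)$ onto the $x$ variables thus has a basis $\mathcal B$ of $0,\pm1$ vectors with disjoint supports. If the last inequality is not tight, then $\tau$ is free and $\operatorname{lin}(F)$ is regular.

If the last inequality is tight, a basis of $\operatorname{lin}(F)$ is obtained by appending the entry $-g_s-g_t$ to each $g\in\mathcal B$. When no support contains both $s$ and $t$, this basis is TU by Observation 5. When some support contains both, we have $\tau=-2x_s$ on $\operatorname{lin}(F)$, and $x_s$ is not identically zero there. Then $\operatorname{lin}(F)$ is not regular.

The last inequality can always be made tight by choosing $\bar\tau$. Therefore $D$ fails to be box-TDI exactly when it has a point such that $\bar x_s>0$ and $\Gamma$ contains a path from $s$ to $t$.

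Suppose that such a point and such a path exist. The signs of $\bar x$ alternate along the path, and they are positive at its vertices in $V$. The path uses no edge $S_i^+S_i^-$, since the two vertices just before and after that edge would lie in $V$ and have opposite signs. So the path alternates between $V$ and members of $\mathcal X$ at which $\bar x$ is negative. At most one pair of each switch is negative. Hence some selection $\sigma$ selects all the pairs on the path, and $s$ and $t$ are connected in $(G-st)/\sigma$.

Conversely, given such a selection, set $\bar x=-1$ on the edges of $G-st$ and on the selected pairs, $\bar x=1$ elsewhere, and $\bar\tau=-2$. This point of $D$ has the required property. By Lemma 6, $D$ is box-TDI if and only if $\varphi$ is unsatisfiable. □

### 5.2 Few inequalities

Dueck, Hoşten, and Sturmfels [7] showed that Hilbert bases can be recognized in polynomial time when the number of vectors exceeds their rank by a constant. We prove an analogous statement for box-TDIness, by reducing it to Theorem 4.

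Let $P=\{x:Ax\le b\}$ be nonempty, where $A$ has rows $a_1,\dots,a_m$ and $m\le\operatorname{rank}(A)+d$. For a set $S$ of row indices, let $L_S$ be the row space of $A_S$, and let $\nu(S)=|S|-\dim L_S$. The function $\nu$ is nondecreasing. The *core* $S^\circ$ is the set of $j\in S$ with $a_j\in L_{S\setminus\{j\}}$. Every linear dependence among the rows of $A_S$ is supported on $S^\circ$.

**Lemma 13.** *A set $T$ is tight if and only if $S^\circ\subseteq T\subseteq S$ for some tight set $S$ with $|S|\ge m-2d$.*

*Proof.* For a tight set $S$, let $x^S$ be a point of $P$ whose tight set is $S$.

($\Leftarrow$) The equations $a_jg=0$ for $j\in T$ and $a_jg=-1$ for $j\in S\setminus T$ have a solution $g$, because all dependences are supported on $T$. For small $\varepsilon>0$, the point $x^S+\varepsilon g$ lies in $P$ and has tight set $T$.

($\Rightarrow$) Consider the tight sets $S\supseteq T$ such that
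$$m-|S|\le2(d-\nu(S)).\tag{1}$$
There is at least one. Indeed, the tight set $S$ of a minimal face contained in the face of $T$ has $\dim L_S=\operatorname{rank}(A)$, and so $0\le m-|S|\le d-\nu(S)$. Choose $S$ inclusionwise minimal among these sets. By (1), we have $|S|\ge m-2d$.

Suppose that there is some $j\in S^\circ\setminus T$. The cone $\{g:A_Sg\le\mathbf 0\}$ is pointed modulo the kernel of $A_S$, and it contains $x^T-x^S$. Write this vector, modulo that kernel, as a sum of vectors on extreme rays. All of them satisfy $A_Tg=\mathbf 0$, and one of them satisfies $a_jg<0$. Fix that vector $g$, and let $S'=\{l\in S:a_lg=0\}$.

The set $S'$ is the tight set of $x^S+\varepsilon g$ for small $\varepsilon>0$, and $T\subseteq S'\subseteq S\setminus\{j\}$. Since $g$ is extreme, $\dim L_{S'}=\dim L_S-1$. Since $j\in S^\circ$, we have $\nu(S')\le\nu(S\setminus\{j\})=\nu(S)-1$. Therefore
$$|S|-|S'|=\nu(S)-\nu(S')+1\le2\big(\nu(S)-\nu(S')\big).$$
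So $S'$ satisfies (1), contradicting the choice of $S$. Hence $S^\circ\subseteq T$. □

**Theorem 14.** *If $A$ has $m\le\operatorname{rank}(A)+d$ rows, one can decide whether $\{x:Ax\le b\}$ is box-TDI in time $(m+1)^{2d}$ times a polynomial in the input size.*

*Proof.* We may assume that the polyhedron is nonempty. Enumerate the at most $(m+1)^{2d}$ sets $S$ with $|S|\ge m-2d$, and keep the tight ones, using linear programming. For each of them, let
$$D_S=L_{S^\circ}+\operatorname{cone}\{a_j:j\in S\setminus S^\circ\}.$$
The vectors $a_j$, for $j\in S\setminus S^\circ$, are linearly independent modulo $L_{S^\circ}$. So the linear hulls of the faces of $D_S$ are exactly the spaces $L_T$ with $S^\circ\subseteq T\subseteq S$. By Lemma 13 and Theorem 1, the polyhedron is box-TDI if and only if all the cones $D_S$ are.

It remains to test one cone $D_S$. Choose a set $B$ of coordinates such that the projection $L_{S^\circ}\to\mathbb R^B$ is bijective. For $\beta\in B$, let $l_\beta\in L_{S^\circ}$ project to $\chi^\beta$. For $j\in S\setminus S^\circ$, let $a_j'$ be the vector of $a_j+L_{S^\circ}$ that vanishes on $B$. Then
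$$D_S'=D_S\cap\{x: x_\beta\ge0\ \text{ for all }\beta\in B\}$$
is generated by the linearly independent vectors $l_\beta$ and $a_j'$.

If $D_S$ is box-TDI, then so is $D_S'$, since we have only added bounds. Conversely, each $L_T$ with $S^\circ\subseteq T\subseteq S$ is the linear hull of a face of $D_S'$, namely the face generated by all the $l_\beta$ and by the $a_j'$ with $j\in T\setminus S^\circ$. So $D_S$ is box-TDI if $D_S'$ is. We conclude by applying Theorem 4 to $D_S'$. □

**Corollary 15.** *For fixed $d$, box-TDIness can be decided in polynomial time for a cone or a polytope $R$ given by at most $\dim(R)+d$ generators or points. For every fixed $\varepsilon>0$, the problem is co-NP-complete for pointed full-dimensional cones of $\mathbb R^n$ given by their facets and extreme rays, with at most $n+n^\varepsilon$ of each.*

*Proof.* For a cone, apply Theorem 14 to its polar and use Theorem 2. For a polytope $R$, the spaces $\operatorname{lin}(F)$ are those of the faces of the cones generated by $R-v$, where $v$ ranges over the given points. Each of these cones is generated by the differences between the given points and $v$, so the previous case applies.

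For hardness, take the product of a cone $UC_k$ from the proof of Theorem 9 with a nonnegative orthant of dimension $\lceil(3k)^{1/\varepsilon}\rceil$. By Theorem 1, the product is box-TDI exactly when $UC_k$ is. If $n$ is its dimension, it has $n+k$ facets and $n+3k$ extreme rays, and $3k\le n^\varepsilon$. □

## Conclusion

Recognizing box-TDI cones is co-NP-complete, even when both of their descriptions are given and their shape is fixed up to a unimodular transformation. Two questions remain. The polytopes of Corollary 10 have vertices with negative coordinates, and we do not know the complexity for $0,1$ polytopes given by their vertices. We also do not know whether the factor $(m+1)^{2d}$ in Theorem 14 can be replaced by a function of $d$ alone. By Theorem 9, such a function cannot be $2^{o(d)}$ under the Exponential Time Hypothesis.

## References

1. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemporary Mathematics **223**, 57–90 (1999)
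2. Chervet, P., Grappe, R., Lacroix, M., Pisanu, F., Wolfler Calvo, R.: Hard problems on box-totally dual integral polyhedra. Discrete Optimization **50**, 100810 (2023)
3. Chervet, P., Grappe, R., Robert, L.-H.: Box-total dual integrality, box-integrality, and equimodular matrices. Mathematical Programming **188**(1), 319–349 (2021)
4. Chervet, P., Grappe, R., Vallée, M.: Totally equimodular matrices: decomposition and triangulation. arXiv:2504.05930 (2025)
5. Cook, W.: On box totally dual integral polyhedra. Mathematical Programming **34**(1), 48–61 (1986)
6. Ding, G., Feng, L., Zang, W.: The complexity of recognizing linear systems with certain integrality properties. Mathematical Programming **114**(2), 321–334 (2008)
7. Dueck, P., Hoşten, S., Sturmfels, B.: Normal toric ideals of low codimension. Journal of Pure and Applied Algebra **213**(8), 1636–1641 (2009)
8. Edmonds, J., Giles, R.: A min-max relation for submodular functions on graphs. Annals of Discrete Mathematics **1**, 185–204 (1977)
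9. Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering **SE-2**(3), 227–231 (1976)
10. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoretical Computer Science **1**(3), 237–267 (1976)
11. Grappe, R., Vallée, M.: Totally equimodular matrices: polarity and recognition. arXiv:2612.08847 (2026)
12. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences **63**(4), 512–530 (2001)
13. Lancini, E., Pisanu, F.: A horizon tour of box-total dual integrality. Computer Science Review **61**, 100928 (2026)
14. Pap, J.: Recognizing conic TDI systems is hard. Mathematical Programming **128**(1), 43–48 (2011)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
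16. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics **8**(1), 85–89 (1984)
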